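# The Cost of Repairing a Spline Covariance Estimator Through Its Eigenvalues in Dense Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tensor product spline estimator of a covariance function need not be positive semidefinite, and the customary repair deletes its negative eigenvalues. This never increases the $L^2$ error. We ask what it does to the uniform error and to simultaneous confidence envelopes. Consider $n$ Gaussian curves observed with Gaussian noise on a common grid of $N$ points, with a covariance of Hölder smoothness $\gamma\ge1$. We show that the repair adds a deterministic ridge along the diagonal of an undersmoothed estimator, and we compute its profile. For spline dimensions $n^{1/(2\gamma)}\ll K\ll\min(n,N/\log n)$, the unrepaired envelope has the nominal level, but the repaired one has it if and only if $K=o(N^{2/3})$. In the worst case no other treatment of the eigenvalues does better. Among estimators that attach nonnegative weights to the eigenfunctions of a least squares spline fit, the minimax uniform rate is $n^{-1/2}+N^{-\gamma}+(nN^2)^{-\gamma/(2\gamma+3)}$. For $\gamma=2$, this moves the grid size needed for root-$n$ estimation from about $n^{1/4}$ to $n^{3/8}$. A repair that may change the eigenfunctions avoids the loss.

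Keywords: B-spline, confidence envelope, covariance function, functional principal components, positive semidefiniteness, semicircle law.

## 1 Introduction

An estimated covariance function is used to simulate curves, to predict them and to form variances of linear functionals. Each use requires it to be positive semidefinite. The usual estimators for noisy functional data can fail this requirement, because they smooth the empirical covariance after discarding its diagonal.

We consider observations

$$Y_{ij}=m(x_j)+\eta_i(x_j)+\sigma(x_j)\varepsilon_{ij},\qquad x_j=j/N,\quad 1\le i\le n,\ 1\le j\le N. \tag{1}$$

The $\eta_i$ are i.i.d. centered continuous processes on $[0,1]$ with covariance function $G$. The errors $\varepsilon_{ij}$ are i.i.d. with mean 0 and variance 1, independent of the $\eta_i$. Cao, Wang, Li and Yang [5] fit a tensor product spline to the off-diagonal empirical covariances and build a simultaneous confidence envelope around it. Their Remark 1 notes that the fit is consistent although it may be indefinite.

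Later work has sharpened the theory of such unconstrained estimators. Berger and Holzmann [3] found the minimax uniform rate on a common grid, which is $n^{-1/2}$ once $N$ exceeds $n^{1/(2\gamma)}$ by a logarithmic factor. Cai, Li and Hu [4] obtained spline envelopes for sparse to dense random designs. Holzmann and Wilk [11] transferred uniform rates and limit laws to eigenfunctions of fixed index.

Positivity has mainly been studied in $L^2$. Hall, Müller and Yao [10] showed that deleting negative eigenvalues cannot increase the $L^2$ error, and Wong and Zhang [16] imposed positivity within a penalized fit. In high-dimensional matrix estimation, projection in the maximum norm is used to preserve entrywise bounds [6, 17]. We know of no result that determines the uniform error of the eigenvalue repair for functional data.

This paper determines it for the estimator of [5]. With $K$ basis functions in each coordinate, the negative eigenvalues are of order $K^{1/2}/(Nn^{1/2})$. Each is tiny, but their contributions on the diagonal all have the same sign. For Gaussian data and an undersmoothed fit, they add up to a ridge of height proportional to $K^{3/2}/(Nn^{1/2})$, which can push the true covariance out of the envelope.

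One might hope to remove the ridge by keeping fewer principal components or by shrinking the eigenvalues. Our main theorem shows that this cannot improve the worst-case rate, even if the knots and all eigenvalues are chosen with knowledge of $G$.

Section 2 states the results. Section 3 gives the random matrix representation behind them, and Section 4 discusses their use. The Appendix contains the proofs.

## 2 Main results

Let $\mathcal H_K$ be the $K$-dimensional space of splines of fixed order $p\ge2$ on $[0,1]$ with $K-p$ equally spaced interior knots, and let $B(x)\in\mathbb R^K$ be its vector of B-splines. We consider only *admissible* dimensions $p\le K\le c_0N$, where $c_0>0$ is a small constant depending on $p$. Given a mean estimator $\hat m$, put

$$S_{jj'}=\frac1n\sum_{i=1}^n\{Y_{ij}-\hat m(x_j)\}\{Y_{ij'}-\hat m(x_{j'})\},\qquad 
\hat G=\operatorname*{argmin}_{g\in\mathcal H_K\otimes\mathcal H_K}\sum_{j\ne j'}\{S_{jj'}-g(x_j,x_{j'})\}^2. \tag{2}$$

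Write $\hat G=\sum_{k=1}^K\hat\lambda_k\,\hat\psi_k\otimes\hat\psi_k$, where the $\hat\psi_k$ form an $L^2$-orthonormal basis of $\mathcal H_K$. The customary repair is

$$\hat G_+=\sum_{k=1}^K\max(\hat\lambda_k,0)\,\hat\psi_k\otimes\hat\psi_k .$$

For $\gamma=q+\nu$ with $q$ an integer and $\nu\in(0,1]$, let $\|F\|_\gamma$ be the maximum of the supremum norms of the partial derivatives of $F$ up to order $q$ and the $\nu$-Hölder constants of those of order $q$. Let $u_i=(Y_{ij}-m(x_j))_{j\le N}$. We use the following assumptions.

(A1) *The function $\sigma$ is continuous and positive, and $n^{1/\theta}\le N\le n^\theta$ for a fixed $\theta\ge1$.*

(A2) *For fixed $1\le\gamma\le p$ and $L\ge2$, $G$ belongs to the class $\mathcal G$ of covariance functions with $\|G\|_\gamma\le L$ and $\min_xG(x,x)\ge1/L$.*

(A3) *$E(v^Tu_1)^4\le C\{E(v^Tu_1)^2\}^2$ for all $v\in\mathbb R^N$, and $\max_j|\hat m(x_j)-m(x_j)|=O_p(n^{-1/4})$.*

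(A4) *The $\eta_i$ and $\varepsilon_{ij}$ are Gaussian, and $\hat m=m$.*

The rank of $G$ is unrestricted. The moment condition in (A3) holds for independent scores and errors with bounded fourth moments, as in [5], and (A4) implies (A3). Taking $\hat m=m$ in (A4) is only a convenience. The usual sample covariance matrix, centered at the cross-sectional means, has the law of $S$ with $n-1$ in place of $n$, so the results also apply to it.

The first result bounds the effect of the repair without assuming normality.

**Proposition 2.1.** *Under (A1)–(A3),*

$$\|\hat G_+-\hat G\|_\infty\le O_p\!\left(\frac{K^{3/2}}{Nn^{1/2}}\right)+\frac{CK}{N}\|\hat G-G\|_\infty .$$

Thus the repair changes a uniformly root-$n$ consistent fit by $o_p(n^{-1/2})$ whenever $K=o(N^{2/3})$. This covers the range $K\ll N^{1/3}$ of [5].

The next theorem shows that the first term is sharp. Let $\Phi_K(x,x')$ be the reproducing kernel of $\mathcal H_K\subset L^2[0,1]$. It is of order $K$ on the diagonal and decays exponentially in $K|x-x'|$. Define

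$$K_*=(nN^2)^{1/(2\gamma+3)},\qquad 
\varrho(x)=\frac1\pi\int_0^\infty\frac{r\,\sigma^2(x)}{\{r+\sigma^2(x)\}^2}\left\{\int_0^1\frac{\sigma^2(y)}{r+\sigma^2(y)}\,dy\right\}^{1/2}dr. \tag{3}$$

For constant $\sigma$, one has $\varrho=4\sigma^2/(3\pi)$.

**Theorem 2.1.** *Under (A1), (A2) and (A4), if $K_*\ll K\ll\min(n,N)$, then*

$$\sup_{x,x'}\left|(\hat G_+-\hat G)(x,x')-\frac{K^{1/2}}{Nn^{1/2}}\,\varrho(x)\,\Phi_K(x,x')\right|=o_p\!\left(\frac{K^{3/2}}{Nn^{1/2}}\right).$$

The leading term is deterministic and does not depend on $G$.

To describe its effect on inference, let $V(x,x')=G(x,x')^2+G(x,x)G(x',x')$. Let $\zeta$ be the centered Gaussian field for which $V^{1/2}\zeta$ has covariance $G(x,y)G(x',y')+G(x,y')G(x',y)$. For $\alpha\in(0,1)$, let $Q_{1-\alpha}$ be the $1-\alpha$ quantile of $\|\zeta\|_\infty$. The envelope of [5], centered at an estimator $F$, has coverage

$$\pi_n(F)=P\left\{|F-G|\le n^{-1/2}Q_{1-\alpha}V^{1/2}\ \text{ on }[0,1]^2\right\}.$$

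**Corollary 2.1.** *Assume (A1), (A2) and (A4), with $G$ fixed and $n^{1/(2\gamma)}\ll K\ll\min(n,N/\log n)$. Then $\pi_n(\hat G)\to1-\alpha$, whereas*

$$\pi_n(\hat G_+)\to1-\alpha\quad\text{if and only if}\quad K=o(N^{2/3}).$$

*If $K\gg N^{2/3}$, then $\pi_n(\hat G_+)\to0$.*

We now allow any treatment of the eigenvalues. Let $\mathcal C_K$ be the set of kernels $\sum_ka_k\,\hat\psi_k\otimes\hat\psi_k$ with all $a_k\ge0$, and let $\mathcal C$ be the union of the $\mathcal C_K$ over admissible $K$. Call an estimator *spectral* if it takes values in $\mathcal C$. This includes principal component truncation, eigenvalue thresholding and nonlinear shrinkage, with any data-driven tuning of the weights and of $K$.

**Theorem 2.2.** *Assume (A1), (A2) and (A4).*

*(a) If $N\le n^{3/(4\gamma)}$, there are $G_n\in\mathcal G$ and $c>0$ such that, under $G=G_n$,*

$$P\left[\inf_{F\in\mathcal C}\|F-G_n\|_\infty\ge c\left\{N^{-\gamma}+(nN^2)^{-\gamma/(2\gamma+3)}\right\}\right]\to1 .$$

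*(b) For every $N$ allowed by (A1),*

$$\inf_{F\ \mathrm{spectral}}\ \sup_{G\in\mathcal G}E\|F-G\|_\infty\ \asymp\ n^{-1/2}+N^{-\gamma}+(nN^2)^{-\gamma/(2\gamma+3)}. \tag{4}$$

*The rate is attained by $\hat G_+$ with $K=\lfloor\min(c_0N,K_*,n^{1/(2\gamma)})\rfloor$.*

Hence spectral estimators can reach the root-$n$ rate uniformly over $\mathcal G$ exactly when $N\gtrsim n^{3/(4\gamma)}$.

Positivity itself costs nothing. To see this, apply the projection of [6, 17] to the spline coefficients. Write $\hat G(x,x')=B(x)^T\hat\Theta B(x')$ and set

$$\check G(x,x')=B(x)^T\check\Theta B(x'),\qquad \check\Theta\in\operatorname*{argmin}_{\Theta\succeq0}\ \max_{J,J'}|\Theta_{JJ'}-\hat\Theta_{JJ'}| . \tag{5}$$

**Proposition 2.2.** *Assume (A1), (A2) and (A4), and let $F$ be $\hat G$ or $\check G$. With $K=\lfloor\min\{c_0N,(nN/\log n)^{1/(2\gamma+1)}\}\rfloor$,*

$$\sup_{G\in\mathcal G}E\|F-G\|_\infty\le C\left[n^{-1/2}+N^{-\gamma}+\{\log n/(nN)\}^{\gamma/(2\gamma+1)}\right]. \tag{6}$$

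*If instead $G$ is fixed and $n^{1/(2\gamma)}\ll K\ll N/\log n$, then $\pi_n(F)\to1-\alpha$.*

The right side of (6) is the minimax rate of [3] for a closely related Hölder class. For $N=n^t$, the rate (4) is slower by a power of $n$ precisely when $1/(2\gamma+1)<t<3/(4\gamma)$.

**Remark 1.** Theorem 2.1 holds for every $G\in\mathcal G$, including those of rank one. Theorem 2.2 is a worst-case statement, and the rank of $G_n$ grows. If $G$ has a fixed known rank and simple nonzero eigenvalues, truncation at that rank preserves root-$n$ consistency by [11].

**Remark 2.** Both theorems concern Gaussian data, a common grid and the unpenalized fit (2). They make no claim about kernel smoothers or random designs.

## 3 Error structure for the eigenvalue repair

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Define

$$\Gamma=\int_0^1BB^T,\qquad \hat\Gamma=\frac1N\sum_jB(x_j)B(x_j)^T,\qquad b(x)=\Gamma^{-1/2}B(x),$$

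$$A=N^{-1}\Gamma^{1/2}\hat\Gamma^{-1}\{B(x_1),\dots,B(x_N)\}.$$

The entries of $b$ are orthonormal, and $\Phi_K(x,x')=b(x)^Tb(x')$. The least squares spline fit to $y\in\mathbb R^N$ is $b(x)^TAy$. We identify $v\in\mathbb R^K$ with the spline $v^Tb$ and write $\hat G(x,x')=b(x)^T\hat Mb(x')$. Then $\hat M$ has the eigenvalues and eigenfunctions of $\hat G$.

Put $D=\operatorname{diag}\{\sigma^2(x_j)\}$ and

$$\delta=(K/n)^{1/2},\qquad \tau=\delta/N,\qquad \Lambda=NADA^T,\qquad \Delta=\tau^{-1}A\{G(x_j,x_{j'})\}_{j,j'}A^T .$$

Here $\tau$ is the scale of the eigenvalues produced by noise, and $\Delta\succeq0$ is the signal on that scale. Since $\Delta$ can be large, remainders are measured by

$$|v|_\Delta^2=v^T(I+\Delta)v,\qquad \|\Xi\|_\Delta=\sup\{|v^T\Xi v'|:\ |v|_\Delta=|v'|_\Delta=1\}.$$

Finally, let $w(x)=A^Tb(x)$ and $\Pi F(x,x')=\sum_{j,j'}w_j(x)w_{j'}(x')F(x_j,x_{j'})$, and set

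$$d_K=\|\Pi G-G\|_\infty,\qquad \omega_n=\max_{j,j'}|S_{jj'}-ES_{jj'}|.$$

**Proposition 3.1.** *Assume (A1), (A2), (A4) and $2K\le n$. On an enlarged probability space there are i.i.d. vectors $g_i\sim N(0,I_{2K})$ with the following property. If $\mathbb W=\delta^{-1}(n^{-1}\sum_ig_ig_i^T-I)$ and $W$ is its upper left $K\times K$ block, then*

$$\hat X:=\hat M/\tau=\Delta+\Lambda^{1/2}W\Lambda^{1/2}+\Xi,\qquad 
\|\Xi\|_\Delta\le C\left\{\delta^{1/2}\|\mathbb W\|+(\omega_n+d_K)/\delta\right\}. \tag{7}$$

When $1\ll K\ll n$, the spectrum of $W$ follows the semicircle law. For $K\gg K_*$ the signal is negligible in most directions, and the constant $4/(3\pi)$ is the mean negative part of that law. A related use of the semicircle law, for the likelihood ratio in quantum state tomography, appears in [15].

For Theorem 2.2 we place a small signal on $[0,1/4]$. Apart from the leading one, every eigenfunction keeps a fixed share of its mass outside that interval. Nonnegative weights therefore cannot reproduce the signal's variance without creating variance elsewhere. To prove this we use the smallest singular value of a rectangular block, an idea taken from Rudelson and Vershynin [14].

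## 4 Implementation

The relevant diagnostic is $K^{3/2}/N$, which governs the size of the ridge relative to the width of the envelope. When it is not small, the envelope should be centered at $\hat G$ or $\check G$. Problem (5) is a semidefinite program in one $K\times K$ matrix: minimize $t$ subject to $\Theta\succeq0$ and $|\Theta_{JJ'}-\hat\Theta_{JJ'}|\le t$. By Slutsky's lemma, the coverage statements remain true with a uniformly consistent estimator of $V$ and a consistent estimator of $Q_{1-\alpha}$.

Table 1: The exponent $r$ in the rate $n^{-r}$ given by (4) and (6), for $\gamma=2$ and $N=n^t$, ignoring logarithms.

| Grid | Best spectral estimator | $\hat G$ or $\check G$ |
|---|---|---|
| $t\le1/5$ | $2t$ | $2t$ |
| $1/5\le t\le1/4$ | $(2+4t)/7$ | $2t$ |
| $1/4\le t\le3/8$ | $(2+4t)/7$ | $1/2$ |
| $t\ge3/8$ | $1/2$ | $1/2$ |

## APPENDIX

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $N$, $K$ or $G\in\mathcal G$.

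### A.1 Preliminaries

We use the following standard spline facts [8]. The B-splines are nonnegative, sum to one, have supports of length $O(1/K)$ and have Lipschitz constants $O(K)$. The eigenvalues of $\Gamma$ are of order $1/K$. A function $f$ lies within $CK^{-\gamma}\|f\|_\gamma$ of $\mathcal H_K$ in supremum norm. The supremum norm of a tensor spline is equivalent to its largest absolute B-spline coefficient.

A tensor spline $F$ is continuous and is a polynomial on each knot rectangle. It is therefore Lipschitz with constant $CK\|F\|_\infty$, and

$$\|F\|_\infty\le C\max_{\mathcal N}|F|\quad\text{for a fixed set }\mathcal N\text{ of at most }CK^2\text{ points}. \tag{A.1}$$

We also use [7, Theorem II.13]. With probability at least $1-2e^{-t^2/2}$, all singular values of a $d\times d'$ standard Gaussian matrix, $d\ge d'$, lie in $\sqrt d\pm(\sqrt{d'}+t)$. In the setting of Proposition 3.1 this gives

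$$E\|\mathbb W\|\le C,\qquad P(\|\mathbb W\|>C)\le2e^{-K/2}. \tag{A.2}$$

**Lemma A.1.** *Under (A1), with $c_0$ small enough, the following hold.*

*(i) $\|NAA^T-I\|\le CK/N\le1/2$, so $cI\preceq\Lambda\preceq CI$. Also $|b(x)|^2\asymp K$, and*

$$|\Phi_K(x,x')|\le CKe^{-cK|x-x'|},\qquad |w_j(x)|\le CKN^{-1}e^{-cK|x-x_j|}.$$

*(ii) $\|\Pi F\|_\infty\le C\max_{j,j'}|F(x_j,x_{j'})|$ and $\|\Pi F-F\|_\infty\le CK^{-\gamma}\|F\|_\gamma$.*

*(iii) For $y\in\mathbb R^N$, let $[y]=\max_JKN^{-1}\sum_jB_J(x_j)|y_j|$. Then $[y]\le C\max_j|y_j|$ and $\|A\operatorname{diag}(y)A^T\|\le C[y]/N$.*

*(iv) If $K\to\infty$ and $K/N\to0$, then $\sup_x|\Lambda b(x)-\sigma^2(x)b(x)|=o(K^{1/2})$, and $K^{-1}|b(x)|^2dx$ converges weakly to $dx$.*

*Proof.* Each product $B_JB_{J'}$ has bounded total variation, so the banded matrix $\hat\Gamma-\Gamma$ has entries $O(1/N)$. As $NAA^T=\Gamma^{1/2}\hat\Gamma^{-1}\Gamma^{1/2}$, the first claim follows. The order of $|b|^2$ follows from $1/p\le|B|^2\le1$. The inverse of a positive definite matrix with bounded bandwidth and condition number has geometrically decaying entries [9]. Thus the entries of $\Gamma^{-1}$ and $\hat\Gamma^{-1}$ are at most $CKe^{-c|J-J'|}$ in absolute value. Since $w_j(x)=N^{-1}B(x_j)^T\hat\Gamma^{-1}B(x)$, this proves (i).

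By (i), $\sum_j|w_j(x)|\le C$. The univariate fit is thus a bounded projection onto $\mathcal H_K$, and applying it in each variable gives (ii).

For (iii), note that $\sum_jB_J(x_j)\le CN/K$. If $|v|=1$, then $(A^Tv)_j=N^{-1}a^TB(x_j)$ for a vector $a$ with $|a|^2\le CK$. Now use $(a^TB)^2\le\sum_Ja_J^2B_J$ in the quadratic form.

For (iv), write

$$\Lambda b(x)-\sigma^2(x)NAA^Tb(x)=NA\{D-\sigma^2(x)I\}w(x).$$

The squared norm of the right side is at most $CN\sum_j\{\sigma^2(x_j)-\sigma^2(x)\}^2w_j(x)^2$. This is $o(K)$ by (i) and uniform continuity, and $\|NAA^T-I\|\to0$. Lastly, the splines supported in an interval $\mathcal I$ span a space of dimension at least $K|\mathcal I|-C$. Hence $\int_{\mathcal I}|b|^2\ge K|\mathcal I|-C$, while $\int_0^1|b|^2=K$. This gives the weak convergence. □

By (i), every $K\times K$ matrix $T$ satisfies

$$\sup_{x,x'}|b(x)^TTb(x')|\le CK\|T\|. \tag{A.3}$$

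Let $M=A(S-D)A^T$ and $e_j=S_{jj}-G(x_j,x_j)-\sigma^2(x_j)$.

**Lemma A.2.** *With $c_0$ small enough, the minimizer in (2) is unique and symmetric, and*

$$\|\hat M-M\|\le CN^{-1}\left([e]+\|\hat G-G\|_\infty\right). \tag{A.4}$$

*If $\hat m=m$, then, simultaneously for all admissible $K$,*

$$\|\hat M-M\|\le CN^{-1}(\omega_n+d_K). \tag{A.5}$$

*Proof.* If a tensor spline $g$ vanishes at all off-diagonal grid points, then $g=\Pi g=\sum_jg(x_j,x_j)\,w_j\otimes w_j$. Hence $\|g\|_\infty\le CKN^{-1}\|g\|_\infty$, which forces $g=0$. This gives uniqueness, and symmetry follows.

The normal equations read $\hat M=A(S-\hat D)A^T$, where $\hat D=\operatorname{diag}\{S_{jj}-\hat G(x_j,x_j)\}$. Since $(\hat D-D)_{jj}=e_j-(\hat G-G)(x_j,x_j)$, Lemma A.1(iii) gives (A.4).

If $\hat m=m$, the kernel $b(x)^TMb(x')=w(x)^T(S-D)w(x')$ is within $C\omega_n+d_K$ of $G$. By (A.3) and (A.4),

$$\|\hat G-G\|_\infty\le C\omega_n+d_K+CKN^{-1}\|\hat G-G\|_\infty .$$

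Absorb the last term and substitute in (A.4). □

Let $\bar G=n^{-1}\sum_i\eta_i\otimes\eta_i$.

**Lemma A.3.** *Under (A1), (A2) and (A4), $E\omega_n\le C(\log n/n)^{1/2}$, $E\|\bar G-G\|_\infty\le Cn^{-1/2}$, and*

$$E\|\hat G-\Pi\bar G\|_\infty\le C\left[\{K\log n/(nN)\}^{1/2}+K^{-\gamma}\right]. \tag{A.6}$$

*For fixed $G$ and $K\to\infty$, $n^{1/2}\Pi(\bar G-G)$ converges weakly to $V^{1/2}\zeta$ in $C([0,1]^2)$.*

*Proof.* Products of Gaussian variables are subexponential, so Bernstein's maximal inequality bounds $E\omega_n$.

Write $w(x)^Tu_i=\tilde\eta_i(x)+\tilde\varepsilon_i(x)$ for the smoothed process and smoothed noise. Their variances are at most $C$ and $CK/N$. The difference $b(x)^TMb(x')-\Pi\bar G(x,x')$ is the average over $i$ of the centered versions of

$$\tilde\eta_i(x)\tilde\varepsilon_i(x')+\tilde\varepsilon_i(x)\tilde\eta_i(x')+\tilde\varepsilon_i(x)\tilde\varepsilon_i(x').$$

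These have subexponential norm at most $C(K/N)^{1/2}$. By (A.1) and Bernstein's inequality, the expected supremum of the average is at most $C\{K\log n/(nN)\}^{1/2}$. Together with (A.3) and (A.5), this proves (A.6).

Since $G$ is Lipschitz, the Marcinkiewicz–Zygmund inequality bounds the sixth moment of an increment of $n^{1/2}(\bar G-G)$ over a distance $t$ by $Ct^3$. Kolmogorov's criterion gives tightness and the bound on $E\|\bar G-G\|_\infty$. The finite-dimensional limits are those of $V^{1/2}\zeta$. By Lemma A.1(ii), $\Pi$ tends to the identity uniformly on compact subsets of $C([0,1]^2)$, so applying it does not change the limit. □

### A.2 Proof of Proposition 2.1

Let $\Sigma=\operatorname{cov}(Au_1)\succeq\Lambda/N$, $S^\circ=n^{-1}\sum_iu_iu_i^T$ and $\bar u=n^{-1}\sum_iu_i$. Under the moment condition in (A3), Oliveira [12, Theorem 1.1] shows that, with probability at least $1-t$,

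$$AS^\circ A^T\succeq\left[1-C\{(K+\log(2/t))/n\}^{1/2}\right]\Sigma .$$

For any centering, $S\succeq0$ and $S\succeq S^\circ-\bar u\bar u^T$. Moreover $E|\Sigma^{-1/2}A\bar u|^2=K/n$. Hence $ASA^T\succeq(1-\hat\delta)\Sigma$ for a random $\hat\delta\in[0,1]$ with $\hat\delta=O_p(\delta)$. It follows that $M\succeq-\hat\delta\Lambda/N$, so the negative part of $M$ has norm $O_p(\tau)$.

Next, $|e_j|\le y_j+2|\hat m(x_j)-m(x_j)|^2$, where $y_j=|S^\circ_{jj}-ES^\circ_{jj}|+\bar u_j^2$ satisfies $Ey_j^2\le C/n$. Each of the $K$ weighted averages defining $[y]$ has second moment at most $C/n$, so $E[y]^2\le CK/n$. Thus $[e]=O_p(\delta)$.

By (A.4) and Weyl's inequality, the negative part of $\hat M$ has norm at most $O_p(\tau)+CN^{-1}\|\hat G-G\|_\infty$. Apply (A.3). □

### A.3 Proofs of Propositions 3.1 and 2.2

*Proof of Proposition 3.1.* The vector $N^{1/2}Au_i$ is a sum of independent Gaussian vectors with covariances $\Lambda$ and $\delta\Delta$. We may therefore write it as $Tg_i$, where $T=(\Lambda^{1/2},\ \delta^{1/2}\Delta^{1/2})$. Then

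$$NASA^T=T(I+\delta\mathbb W)T^T,\qquad M/\tau=\Delta+T\mathbb WT^T. \tag{A.7}$$

The upper left block of $\mathbb W$ contributes $\Lambda^{1/2}W\Lambda^{1/2}$. Each other block carries a factor $\delta^{1/2}\Delta^{1/2}$, and so contributes at most $C\delta^{1/2}\|\mathbb W\|$ in the norm $\|\cdot\|_\Delta$. The remaining term $(\hat M-M)/\tau$ is bounded by (A.5). □

*Proof of Proposition 2.2.* The tensor spline $\Pi\bar G$ has a positive semidefinite coefficient matrix, which is feasible in (5). Therefore $\|\check G-\hat G\|_\infty\le C\|\Pi\bar G-\hat G\|_\infty$, and (A.6) also holds for $\check G$. For either estimator,

$$E\|F-G\|_\infty\le C\left[n^{-1/2}+\{K\log n/(nN)\}^{1/2}+K^{-\gamma}\right], \tag{A.8}$$

which gives (6).

If $n^{1/(2\gamma)}\ll K\ll N/\log n$, both (A.6) and $d_K$ are $o(n^{-1/2})$. Hence $n^{1/2}(F-G)V^{-1/2}$ converges weakly to $\zeta$. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous law, so $\pi_n(F)\to1-\alpha$. □

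### A.4 Proofs of Theorem 2.1 and Corollary 2.1

*Proof of Theorem 2.1.* The condition $K\gg K_*$ is equivalent to $K^{-\gamma-1}=o(\tau)$, and it implies $\log n=o(K)$. Hence $\omega_n/\delta=o_p(1)$ and $d_K/\delta=o(1)$, so $\|\Xi\|_\Delta=o_p(1)$ in (7). Fix $z$ with $\operatorname{Im}z>0$. In Steps 1–3, constants may depend on $z$.

*Step 1: reduction to a Gaussian matrix.* Let $Z$ be a $K\times K$ matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1/K$. The spectral distributions of $Z$ and $W$ both converge to the semicircle law on $[-2,2]$; for $W$ this is the theorem of [2], since $K\to\infty$ and $K/n\to0$. Both norms are at most $2+o_p(1)$ by [7]. Their ordered eigenvalues therefore differ uniformly by $o_p(1)$. Both laws are orthogonally invariant, so we can couple them with common eigenvectors and obtain $\|W-Z\|=o_p(1)$.

Put $H=\Lambda^{1/2}Z\Lambda^{1/2}$, $X=\Delta+H$ and $R=(X-z)^{-1}$. Then $\|\hat X-X\|_\Delta=o_p(1)$. With probability tending to one,

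$$I+\Delta\preceq2(\hat X+CI), \tag{A.9}$$

and the same holds for $X$. On this event, $(I+\Delta)^{1/2}(\hat X-z)^{-1}$ and $(I+\Delta)^{1/2}R$ have bounded norms. The resolvent identity gives

$$\|(\hat X-z)^{-1}-R\|=o_p(1). \tag{A.10}$$

*Step 2: the mean resolvent.* We use the Gaussian resolvent method; see [13]. For unit vectors $v,v'$, the entry $v^TRv'$ is a $C$-Lipschitz function of $Z$ in Frobenius norm. Hence $P\{|v^T(R-ER)v'|>t\}\le4e^{-cKt^2}$. By (A.1),

$$\sup_{x,x'}|b(x)^T(R-ER)b(x')|=o_p(K). \tag{A.11}$$

The same tail bound shows that $\hat s=K^{-1}\operatorname{tr}(\Lambda R)$ and $s_n=E\hat s$ satisfy $E|\hat s-s_n|\to0$. Gaussian integration by parts gives

$$E(HR)=-E(\hat s\Lambda R)-K^{-1}E(\Lambda R\Lambda R).$$

Taking expectations in $(\Delta+H-z)R=I$ yields $(\Delta-z-s_n\Lambda)ER=I+o(1)$ in operator norm. Since $\operatorname{Im}s_n\ge0$, the matrix $R_0=(\Delta-z-s_n\Lambda)^{-1}$ has norm at most $1/\operatorname{Im}z$. Therefore

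$$\|ER-R_0\|\to0. \tag{A.12}$$

*Step 3: removal of the signal.* Let $\Omega=\Delta(I+\Delta)^{-1}$. Then

$$|\Omega b(x)|^2\le b(x)^T\Omega b(x)=\min_v\left\{|b(x)-v|^2+v^T\Delta v\right\}.$$

Put $\ell=\tau^{-1/(\gamma+1)}$, so that $1\le\ell=o(K)$. Take a subinterval of $[0,1]$ of length $1/\ell$ containing $x$. Let $q$ be the function, polynomial of degree below $p$ on that interval and zero elsewhere, such that $\int qf=f(x)$ for all polynomials $f$ of degree below $p$. By scaling, $\|q\|_1\le C$ and $\|q\|_2^2\le C\ell$.

Choose $v=b(x)-\int qb$. Bessel's inequality gives $|b(x)-v|^2\le C\ell$. Let $\mu$ be the point mass at $x$ minus $q(y)dy$. Since $\mu$ annihilates polynomials of degree below $p$, Taylor's theorem gives

$$\tau\,v^T\Delta v=\iint\Pi G\,d\mu\,d\mu\le C(d_K+\ell^{-\gamma})\le C\ell^{-\gamma}.$$

Thus $\sup_x|\Omega b(x)|^2\le C\ell=o(K)$.

Now $\Delta(b-\Omega b)=\Omega b$. By Lemma A.1(iv), uniformly in $x$,

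$$(\Delta-z-s_n\Lambda)\{b(x)-\Omega b(x)\}=-\{z+s_n\sigma^2(x)\}b(x)+o(K^{1/2}).$$

Multiplying by $R_0$, we find

$$R_0b(x)=-\{z+s_n\sigma^2(x)\}^{-1}b(x)+o(K^{1/2}). \tag{A.13}$$

Apply the identity $\operatorname{tr}T=\int b^TTb$ to $T=\Lambda ER$, and use (A.12), (A.13) and Lemma A.1(iv). Every limit point $s$ of the bounded sequence $s_n$ satisfies $s=-\int\sigma^2/(z+s\sigma^2)$. So $h_x=-1/\{z+s\sigma^2(x)\}$ solves

$$-1/h_x=z+\sigma^2(x)\int_0^1\sigma^2(y)h_y\,dy. \tag{A.14}$$

By [1, Theorem 2.1], equation (A.14) has a unique bounded solution with positive imaginary part. It has the form $h_x(z)=\int(t-z)^{-1}\nu_x(dt)$, where the $\nu_x$ are symmetric probability measures on a common compact interval. Combining (A.10)–(A.13),

$$\sup_{x,x'}\left|b(x)^Tf(\hat X)b(x')-\Phi_K(x,x')\int f\,d\nu_x\right|=o_p(K) \tag{A.15}$$

for $f(t)=(t-z)^{-1}$ and for its conjugate.

These functions span a dense subspace of $C_0(\mathbb R)$, and both terms in (A.15) are bounded by $CK\|f\|_\infty$. Hence (A.15) holds for all $f\in C_0(\mathbb R)$. By (A.9), the spectrum of $\hat X$ is bounded below with probability tending to one, so (A.15) also holds for $f(t)=\max(-t,0)$. For this $f$, the kernel $\tau\,b(x)^Tf(\hat X)b(x')$ is $\hat G_+-\hat G$.

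*Step 4: the constant.* By symmetry of $\nu_x$,

$$\int\max(-t,0)\,\nu_x(dt)=\frac1\pi\int_0^\infty\!\!\int\frac{t^2}{t^2+y^2}\,\nu_x(dt)\,dy .$$

At $z=iy$, symmetry also gives $s=iv$ with $v>0$, and so $h_x(iy)=i/\{y+v\sigma^2(x)\}$. With $r=y/v$, the inner integral equals $\sigma^2(x)/\{r+\sigma^2(x)\}$. The equation for $s$ becomes

$$y=r\left\{\int_0^1\frac{\sigma^2}{r+\sigma^2}\right\}^{1/2}.$$

This is an increasing bijection of $(0,\infty)$, with $y=O(r^{1/2})$ at infinity. Changing variables and integrating by parts gives $\varrho(x)$ in (3). □

*Proof of Corollary 2.1.* The claim for $\hat G$ is part of Proposition 2.2. If $K^{3/2}/N\to0$, Proposition 2.1 transfers it to $\hat G_+$.

Otherwise, pass to a subsequence on which $K^{3/2}/N\to\lambda\in(0,\infty]$. Since $K^\gamma\gg n^{1/2}$, we have $K\gg K_*$ along it. By Theorem 2.1, with probability tending to one,

$$n^{1/2}(\hat G_+-\hat G)(0,0)\ge cK^{3/2}/N .$$

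If $\lambda=\infty$, the coverage tends to zero.

Suppose $\lambda<\infty$. By the decay of $\Phi_K$, $n^{1/2}(\hat G_+-\hat G)$ tends to zero in probability, uniformly on $\{|x-x'|\ge t\}$, for each $t>0$. Apply the portmanteau theorem and let $t\downarrow0$. For some $c'\in(0,Q_{1-\alpha})$,

$$\limsup\pi_n(\hat G_+)\le P\left\{\|\zeta\|_\infty\le Q_{1-\alpha},\ \zeta(0,0)\le Q_{1-\alpha}-c'\right\}.$$

The function $\chi=\operatorname{cov}\{\zeta(\cdot),\zeta(0,0)\}$ lies in the Cameron–Martin space of $\zeta$, and $\|\chi\|_\infty=\chi(0,0)=1$. Hence $\zeta$ falls within $c'/4$ of $(Q_{1-\alpha}-c'/2)\chi$ with positive probability. On that event the first inequality in braces holds and the second fails. The displayed probability is therefore below $1-\alpha$. □

### A.5 Proof of Theorem 2.2

*Part (a).* Fix a smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $\|\varphi\|_\infty=1$. For a large constant $C_1$ and a small constant $\beta$, chosen in that order, put

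$$k=\lceil C_1\min(N,K_*)\rceil,\qquad a=\beta k^{-\gamma},\qquad \varphi_l(x)=\varphi(4kx-l+1),$$

$$G_n=1+G',\qquad G'=a\sum_{l=1}^k\varphi_l\otimes\varphi_l .$$

The $\varphi_l$ have disjoint supports in $[0,1/4]$. Thus $\|G'\|_\infty=a$ and $\|G'\|_\gamma\le C\beta$, so $G_n\in\mathcal G$. It suffices to show that, with probability tending to one, $\|F-G_n\|_\infty\ge ca$ for all $F\in\mathcal C$. The constants below do not depend on $\beta$.

*Step 1: few knots.* Let $K\le\min(N,K_*)$, and suppose that a tensor spline $F$ has $\|F-G_n\|_\infty\le a/4$. Then $\|F-1\|_\infty\le2a$, so $F$ has Lipschitz constant at most $CKa$. Choose $x_0\le1/(4k)$ with $|\varphi_1(x_0)|=1$. Since $G'(x_0,x_0)=a$ and $G'(x_0,0)=0$,

$$a/2\le F(x_0,x_0)-F(x_0,0)\le CKa/k\le Ca/C_1 .$$

This is impossible for large $C_1$. It remains to treat $K_*<K\le c_0N$. In that case $k\asymp K_*$ and $k\ge K_*$.

*Step 2: an event valid for all remaining $K$.* Let $\iota\in\mathbb R^K$ be the unit vector representing the constant function 1. The matrix $\{G'(x_j,x_{j'})\}$ has absolute row sums at most $CaN/k$. Also $\|A\|^2\le C/N$ and $a/k\le\beta K_*^{-\gamma-1}\le\beta\tau$. Therefore

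$$\Delta=\tau^{-1}\iota\iota^T+\Delta',\qquad \Delta'\succeq0,\qquad \|\Delta'\|\le C\beta. \tag{A.16}$$

Because $\Pi$ reproduces constants, $d_K/\delta\le C\beta K^{-\gamma}/\delta\le C\beta$. Uniformly in the remaining $K$, we have $\delta^2\le N/n\le n^{-1/4}$ and $\omega_n/\delta=O_p\{(\log n/K_*)^{1/2}\}$. Now put $H=\Lambda^{1/2}W\Lambda^{1/2}$. By (7), (A.2) and a union bound, with probability tending to one, for all remaining $K$,

$$\hat X=\Delta+H+\Xi,\qquad \|H\|\le C,\qquad \|\Xi\|_\Delta\le C\beta. \tag{A.17}$$

Let $\mathcal R$ be the space of splines that vanish on $[0,1/4]$ and have integral zero, and let $P_{\mathcal R}$ be the orthogonal projection onto it. Then $\dim\mathcal R\ge3K/4-C$. The deterministic spaces

$$\mathcal U_1=\Lambda^{1/2}\mathcal R^\perp,\qquad \mathcal U_2=(\Lambda^{1/2}\mathcal R)\cap\mathcal U_1^\perp$$

are orthogonal, with dimensions $k_1\le K/4+C$ and $k_2\ge K/2-C$.

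The block of $W$ from $\mathcal U_1$ to $\mathcal U_2$ is $(nK)^{-1/2}Z_2^TZ_1$, where $Z_1$ and $Z_2$ are independent standard Gaussian matrices of sizes $n\times k_1$ and $n\times k_2$. Write $Z_1=O(Z_1^TZ_1)^{1/2}$, where $O$ has orthonormal columns. Then $Z_2^TO$ is a $k_2\times k_1$ standard Gaussian matrix. With $t=K^{1/2}/10$, the smallest singular value of the block is at least

$$(nK)^{-1/2}\left(\sqrt{k_2}-\sqrt{k_1}-t\right)\left(\sqrt n-\sqrt{k_1}-t\right)\ge c,$$

except with probability $4e^{-K/200}$. Recall that $cI\preceq\Lambda\preceq CI$. A second union bound shows that, with probability tending to one, for all remaining $K$,

$$|P_{\mathcal R}Hv|\ge c_2|v|\qquad\text{for every }v\in\mathcal R^\perp. \tag{A.18}$$

We work on the event where (A.17) and (A.18) hold.

*Step 3: the eigenfunctions.* For small $\beta$, (A.17) implies (A.9). If $v\perp\iota$, then $|v|_\Delta^2\le2|v|^2$, and so $|v^T\hat Xv|\le C|v|^2$. By (A.9) and the Courant–Fischer theorem, all eigenvalues of $\hat X$ except the largest lie in $[-C,C]$. The largest is at least $\iota^T\hat X\iota\ge1/(3\tau)$ for large $n$.

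Let $v$ be a unit eigenvector with eigenvalue $\lambda\in[-C,C]$. By (A.9), $|v|_\Delta\le C$. Project the equation $\hat Xv=\lambda v$ onto $\mathcal R\subset\iota^\perp$. By (A.16) and (A.17),

$$|P_{\mathcal R}Hv|\le C|P_{\mathcal R}v|+C\beta .$$

On the other hand, (A.18) applied to $v-P_{\mathcal R}v$ gives $|P_{\mathcal R}Hv|\ge c_2-C|P_{\mathcal R}v|$. For small $\beta$ we conclude that $|P_{\mathcal R}v|^2\ge c_3$, for a constant $c_3\in(0,1)$.

Write $\psi^\circ=\psi-\int\psi$. The functions $\psi$ and $1_{[1/4,1]}\psi^\circ$ have the same $L^2$ projection onto $\mathcal R$. With the eigenvalues in decreasing order, it follows that

$$\int_{1/4}^1(\hat\psi_l^\circ)^2\ \ge\ c_3\ \ge\ c_3\int_0^1(\hat\psi_l^\circ)^2,\qquad 2\le l\le K. \tag{A.19}$$

The leading unit eigenvector $v_1$ has $|v_1|_\Delta\le C\tau^{-1/2}$. Hence $|v^T\hat Xv_1|\le C\tau^{-1/2}$ for every unit $v\perp\iota$. Dividing by the largest eigenvalue gives

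$$\int_0^1(\hat\psi_1^\circ)^2\le C\tau. \tag{A.20}$$

*Step 4: a separating functional.* For a continuous kernel $F$, let $F^\circ$ be $F$ centered in each variable, and put

$$\mathcal L(F)=\int_0^1\{1_{[1/4,1]}(x)-c_3\}F^\circ(x,x)\,dx .$$

This functional is linear, and $|\mathcal L(F)|\le4\|F\|_\infty$. Since $G_n^\circ=G'$, we have $\mathcal L(G_n)=-c_3a\|\varphi\|_2^2/4$.

Let $F=\sum_la_l\,\hat\psi_l\otimes\hat\psi_l\in\mathcal C_K$. We may assume $\|F-G_n\|_\infty\le1$, and then $a_1\le\|F\|_\infty\le3$. By (A.19), every term with $l\ge2$ contributes nonnegatively to $\mathcal L(F)$. By (A.20), $\mathcal L(F)\ge-C\tau$. Consequently

$$4\|F-G_n\|_\infty\ge\mathcal L(F)-\mathcal L(G_n)\ge ca-C\tau .$$

The condition $N\le n^{3/(4\gamma)}$ gives $K_*\le n^{1/(2\gamma)}$, so $a\ge c\beta n^{-1/2}$. Meanwhile $\tau\le(nN)^{-1/2}$. Thus $\tau=o(a)$ uniformly in $K$, and (a) follows.

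*Part (b).* The covariances $G\equiv1$ and $G\equiv1+n^{-1/2}$ belong to $\mathcal G$. The Kullback–Leibler divergence between the corresponding data laws is bounded, even if the $\eta_i$ are also observed. Le Cam's two-point method therefore gives the lower bound $cn^{-1/2}$ for every estimator. This term dominates (4) when $N>n^{3/(4\gamma)}$. Otherwise part (a) supplies the other two terms.

For the upper bound, take $K$ as in the statement. By (A.7),

$$NASA^T\succeq\max(1-\delta\|\mathbb W\|,0)\,\Lambda,$$

so $M\succeq-C\tau\|\mathbb W\|I$. Combining this with (A.2), (A.3), (A.5) and (A.8),

$$E\|\hat G_+-G\|_\infty\le C\left[K^{-\gamma}+n^{-1/2}\left\{1+(K\log n/N)^{1/2}+K^{3/2}/N\right\}\right].$$

By (A1), $\log n\le K^{1/2}$ for large $n$, so the middle term in braces is at most $1+K^{3/2}/N$. Since $K\le K_*$, we have $K^{3/2}/(Nn^{1/2})\le K_*^{-\gamma}$. Finally, $K^{-\gamma}\le C(N^{-\gamma}+K_*^{-\gamma}+n^{-1/2})$. This proves (4). □
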